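\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{The Memory Cost of Calibration in Streaming Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Streaming learners that combine replay with data augmentation have been observed to stay well calibrated. We study how far this behavior can be guaranteed. Consider binary streams on which some linear classifier has margin $1/R$ outside a small fraction $\eta>0$ of the data. On long streams, $O(R^4)$ bits of memory and a random seed give $90\%$ accuracy. If the stream is i.i.d., another $O(\log(1/\eps))$ bits give expected calibration error (ECE) $\eps$.

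Sorting the stream by class makes calibration exponentially more expensive. Once $R$ exceeds a constant multiple of $\log(1/\eps)$, every single-pass learner that guarantees both $90\%$ accuracy and ECE $\eps$ needs $\widetilde\Omega(\eta/\eps^2+1/\eps)$ bits, counting weights and replay buffer together. The bound allows any architecture, augmentation policy, buffer encoding, and amount of computation. A held-out replay buffer matches it up to factors polynomial in $R$ and $\log(1/\eps)$. For fixed $\eta,\delta>0$ and $R=\eps^{-\delta}$, a bound of $\widetilde\Omega(1/\eps^2)$ holds even when the examples within each class are i.i.d.
\end{abstract}

\section{Introduction}

\head{Background.}
A streaming learner sees each example once, in an order it does not control, and may be evaluated at any time \citep{remind}. \citet{cssl} introduced Cold Start Streaming Learning (CSSL), which trains a whole network in this setting using replay and strong data augmentation. One of their findings is that the resulting models are well calibrated. On class-incremental ImageNet, their augmentation policy lowers ECE from $0.266$ to $0.043$. They point out that calibration is especially valuable during streaming, because it tells a user when predictions can be trusted.

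Their theorem controls classification error, while the evidence for calibration is empirical. One might hope to add a calibration guarantee at little cost. With i.i.d.\ data, a learner can freeze its classifier, count its mistakes on later examples, and report the observed accuracy as its confidence. Under other orderings, however, today's model must be calibrated on data that passed before that model existed.

\head{This Work.}
We show that no choice of augmentation, replay, or post-processing provides such a guarantee cheaply. Our contributions are the following, for small $\eps$ and $\eta>0$.
\begin{itemize}
\item On class-incremental streams with margin $1/R$ and noise rate $\eta$, where $R$ is at least a constant multiple of $\log(1/\eps)$, achieving $90\%$ accuracy together with ECE $\eps$ requires $\widetilde\Omega(\eta/\eps^2+1/\eps)$ bits (Theorem~\ref{T:main}). This can be exponential in $R$, although accuracy alone costs $O(R^4)$ bits.
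\item For fixed $\eta$ and $R=\eps^{-\delta}$, shuffling within each class does not remove the quadratic dependence on $1/\eps$ (Theorem~\ref{T:cid}).
\item On long streams, held-out replay matches the lower bound up to $\mathrm{poly}(R,\log(1/\eps))$ factors. If predictions may be randomized, the requirement on $R$ is also necessary up to a $\log\log(1/\eps)$ factor (Theorem~\ref{T:upper}).
\end{itemize}

\section{Related Work}

\head{Confidence Calibration.}
Histogram binning \citep{ze} and temperature scaling \citep{guo} calibrate a model on held-out data, and our matching upper bound is a simple instance of this approach. Mixup often improves calibration \citep{mixup}, and \citet{clcal} study the calibration of continual learners empirically. Sequential calibration \citep{fv,jg} scores the forecasts made along the stream. We instead score one model on the distribution of the whole stream, as \citet{cssl} do. We know of no earlier memory lower bound for this task.

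\head{Memory in Continual Learning.}
\citet{khd} and \citet{cpp} prove that accurate continual learning can require large memory. \citet{brown} and \citet{fkl} prove that accuracy can require memorizing training data. In our setting the accuracy target is cheap, and the memory cost comes from adding calibration.

\head{Sketching.}
The closest technical results concern sketches that answer queries about a dataset. Nearly $\eps^{-2}$ bits are needed for itemset frequencies \citep{lmtu}, subspace sketches \citep{lww}, and hinge losses \citep{ablmw}, the last two already in logarithmic dimension. There, the function to be averaged is specified by the query. A learner chooses that function itself, after looking at its own memory, and our bound holds for every accurate choice.

\head{Proof Techniques.}
Like \citet{lww}, we use the Fourier spectrum of a symmetric function on a cube of logarithmic dimension. Our test function is a dual polynomial in the style of \citet{spalek} and \citet{bt}, used to certify high rank as in \citet{sherstov}. Correlating answers with individual records is the idea behind tracing attacks \citep{dssuv}. The main new ingredient is Lemma~\ref{L:trace}, a tracing inequality for queries that depend on the sketch.

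\section{Methodology}

\subsection{Preliminaries}

\head{Problem Setting.}
A stream consists of independent examples $(x_t,y_t)\sim\mathcal D_t$ for $t\in[n]$, where $x_t$ is a unit vector in $\mathbb R^d$ and $y_t\in\{\pm1\}$. For convenience, $n$ is a multiple of three. The test distribution is $\mathcal D=\frac1n\sum_t\mathcal D_t$. We call the stream an \emph{$(R,\eta)$-stream} if
\[
\Pr_{(x,y)\sim\mathcal D}\big[y\langle\theta,x\rangle<1\big]\le\eta\qquad\text{for some }\theta\text{ with }\|\theta\|_2\le R .
\]
This linear benchmark plays the role of the neural tangent random feature class in \citet{cssl}. A stream is \emph{class-incremental} if all negative examples precede all positive ones. It is \emph{class i.i.d.} if, in addition, $\mathcal D_t$ is constant within each class.

\head{Streaming Learner Definition.}
An \emph{$M$-bit learner} keeps a state in $\{0,1\}^M$. Each update is an arbitrary measurable function of $i)$ the state, $ii)$ the new example, $iii)$ the time, and $iv)$ a random seed that is independent of the data and is not charged to $M$. The final state and the seed determine a predictor. On input $x$, it returns a label $\hat y(x)$ and a confidence $\hat c(x)\in[\frac12,1]$, possibly using fresh randomness. For CSSL, $M$ counts the weights, the optimizer state, and the replay buffer.

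\head{Evaluation Metric.}
The error and the signed confidence gap of a predictor are
\[
\err=\Pr[\hat y(x)\ne y],\qquad \Delta=\E\big[\hat c(x)-\one\{\hat y(x)=y\}\big],
\]
where we average over $\mathcal D$ and the prediction randomness. Given a partition of $[\frac12,1]$ into bins $J$,
\[
\ECE=\sum_J\Big|\E\big[(\hat c(x)-\one\{\hat y(x)=y\})\,\one\{\hat c(x)\in J\}\big]\Big|\ \ge\ |\Delta| .
\]
A learner is \emph{$\eps$-reliable} on a family of streams if $\E[\err]\le0.1$ and $\E[\ECE]\le\eps$ on each of them. These expectations are over the examples and the seed. All results hold for every choice of bins. We evaluate only at time $n$, so the lower bounds also apply to anytime evaluation.

\subsection{Held-Out Replay}\label{S:alg}

The following learner has parameters $\ell$, $C_1$, and $C_2$.
\begin{enumerate}
\item \textbf{Compress.} Encode $x$ as $\phi(x)=(\mathrm{sign}\langle g_i,x\rangle)_{i\le\ell}$, where the $g_i$ are standard Gaussian vectors from the seed.
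\item \textbf{Store.} Keep $(\phi(x_t),y_t)$ at $C_1+C_2$ independent, uniformly random times.
\item \textbf{Fit.} Choose $v\in\{\pm1\}^\ell$ to minimize the error of $\mathrm{sign}\langle v,\phi(x)\rangle$ on the first $C_1$ slots.
\item \textbf{Calibrate.} Measure accuracy on the other $C_2$ slots, and negate the classifier if it is below $\frac12$. Report the resulting held-out accuracy as the confidence on every input.
\end{enumerate}

\section{Why is a new argument needed?}

A learner does not have to evaluate the best classifier on old data. It only has to find one accurate classifier that it can evaluate, and it has at least three ways to try.

\head{Coarse Predictors.} It can fix a partition in advance, count the labels in each cell, and use a predictor that is constant on cells.

\head{Smooth Predictors.} It can store low-degree moments and predict at random with a probability that is a low-degree polynomial of the input.

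\head{Overrides.} It can recognize old objects by short hashes and give them a fixed prediction.

\medskip
Our streams defeat the first two strategies by placing late examples just on either side of a new boundary. They defeat the third by containing more old objects than the learner has bits. Lemma~\ref{L:trace} shows that these two precautions suffice against every strategy.

\section{Theoretical Results}

Logarithms are natural, and $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log(1/\eps)$. Proofs appear in Appendix~\ref{A:proofs}.

\subsection{Lower Bounds}

\begin{theorem}\label{T:main}
There are absolute constants $c_0,c_1,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, $0<\eta\le1$, $R\ge c_1\log(1/\eps)$, and $d\ge c_1\log^2(1/\eps)\log(2/\eta)$. For every $n$, an $M$-bit learner that is $\eps$-reliable on class-incremental $(R,\eta)$-streams of length $n$ in $\mathbb R^d$ satisfies
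\[
M\ \ge\ c_0\left(\frac{\eta}{\eps^2\log^2(1/\eps)}+\frac1{\eps\log(1/\eps)}\right).
\]
The same bound holds if the learner instead outputs a probability $p(x)$ for the label $+1$ and, on each such stream, has expected cross-entropy at most $\frac14$ and $\E\big|\E_{\mathcal D}[p(x)]-\Pr_{\mathcal D}[y=1]\big|\le\eps$.
\end{theorem}

\begin{theorem}\label{T:cid}
Fix $\eta,\delta\in(0,1)$. There is $c>0$ such that, for all sufficiently small $\eps$ and some $d=O(\eps^{-\delta})$, the following holds for every $n$. An $M$-bit learner that is $\eps$-reliable on class i.i.d.\ $(\eps^{-\delta},\eta)$-streams of length $n$ in $\mathbb R^d$ satisfies
\[
M\ \ge\ \frac{c}{\eps^2\log(1/\eps)} .
\]
\end{theorem}

\subsection{Matching Guarantees}

\begin{theorem}\label{T:upper}
Let $R\ge2$ and $0<\eta,\eps\le10^{-3}$, and let $n$ exceed a fixed polynomial in $R$ and $1/\eps$. In every dimension, the following memory budgets suffice on $(R,\eta)$-streams.
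\begin{enumerate}
\item[(a)] $O(R^4)$ bits give $\E[\err]\le0.1$ under any ordering.
\item[(b)] $O(R^4+\log(1/\eps))$ bits give $\eps$-reliability on i.i.d.\ streams.
\item[(c)] $O\big(R^2\eta\,\eps^{-2}\log(1/\eps)+R^4\eps^{-1}\log^2(1/\eps)\big)$ bits give $\eps$-reliability under any ordering, using held-out replay.
\item[(d)] $R^{O(R)}\log(1/\eps)$ bits give $\eps$-reliability under any ordering, using randomized predictions.
\end{enumerate}
\end{theorem}

Theorems~\ref{T:main} and~\ref{T:upper}(c) together give the following.

\begin{corollary}
Under the assumptions of both theorems, if $R\le\log^{O(1)}(1/\eps)$, the least memory of an $\eps$-reliable learner on $(R,\eta)$-streams is $\widetilde\Theta(\eta/\eps^2+1/\eps)$.
\end{corollary}

\head{Discussion.}
In this regime, the best worst-case ECE of an accurate $M$-bit learner is $\sqrt{\eta/M}+1/M$ up to logarithms. The lower bound holds for arbitrarily long streams, so it is not sampling error. It also holds however small $\eta>0$ is. At $\eps=e^{-R/c_1}$, reliability costs $e^{\Omega(R)}$ bits on class-incremental streams and $O(R^4)$ bits on i.i.d.\ streams. Conversely, part (d) gives $M=\eps^{-o(1)}$ whenever $R\log R=o(\log(1/\eps))$.

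The last statement of Theorem~\ref{T:main} shows that the cost is not an artifact of ECE. The difference of means appearing there is at most the smooth calibration error and at most the distance to calibration \citep{bghn}.

These are worst-case results with unoptimized constants, and they do not contradict the measurements of \citet{cssl}. They say little about networks with enough weights to store the stream. Our upper bounds ignore running time, and we do not determine the optimal power of $R$.

\head{Sketch.}
Theorem~\ref{T:main} is proved in four steps.
\begin{itemize}
\item The stream begins with $N$ random objects, each present or absent according to a fair coin. A decision boundary is revealed only afterwards.
\item Any accurate predictor jumps across this boundary. It therefore correlates with a test function whose Fourier coefficients are all tiny.
\item If $M\le10^{-6}N$, most objects and coins remain nearly random given the state. The confidence gap then correlates with a martingale built from the coins and the test function.
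\item That martingale has small fluctuations, so the gap cannot be small.
\end{itemize}

\section{Conclusion}

Calibration needs only a counter on i.i.d.\ streams, but on class-incremental streams it can require exponentially more memory than accuracy. For the margin classes studied here, held-out replay is worst-case optimal up to factors polynomial in $R$ and $\log(1/\eps)$, once $R$ is at least logarithmic in $1/\eps$. A substantially stronger guarantee for augmentation-based methods would have to use further properties of the data or of its order.

\begin{thebibliography}{99}\small
\bibitem[Andoni et~al.(2020)]{ablmw} A.~Andoni, C.~Burns, Y.~Li, S.~Mahabadi, and D.~Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.
\bibitem[B{\l}asiok et~al.(2023)]{bghn} J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran. A unifying theory of distance from calibration. \emph{STOC}, 2023.
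\bibitem[Brown et~al.(2021)]{brown} G.~Brown, M.~Bun, V.~Feldman, A.~Smith, and K.~Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? \emph{STOC}, 2021.
\bibitem[Bun and Thaler(2013)]{bt} M.~Bun and J.~Thaler. Dual lower bounds for approximate degree and Markov--Bernstein inequalities. \emph{ICALP}, 2013.
\bibitem[Charikar(2002)]{charikar} M.~Charikar. Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.
\bibitem[Chen et~al.(2022)]{cpp} X.~Chen, C.~Papadimitriou, and B.~Peng. Memory bounds for continual learning. \emph{FOCS}, 2022.
\bibitem[Dwork et~al.(2015)]{dssuv} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem[Feldman et~al.(2025)]{fkl} V.~Feldman, G.~Kornowski, and X.~Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.
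\bibitem[Foster and Vohra(1998)]{fv} D.~Foster and R.~Vohra. Asymptotic calibration. \emph{Biometrika}, 1998.
\bibitem[Guo et~al.(2017)]{guo} C.~Guo, G.~Pleiss, Y.~Sun, and K.~Weinberger. On calibration of modern neural networks. \emph{ICML}, 2017.
\bibitem[Hayes et~al.(2020)]{remind} T.~Hayes, K.~Kafle, R.~Shrestha, M.~Acharya, and C.~Kanan. REMIND your neural network to prevent catastrophic forgetting. \emph{ECCV}, 2020.
\bibitem[Ji and Gu(2026)]{jg} K.~Ji and Q.~Gu. A matching lower bound for online smooth calibration. arXiv:2611.16097, 2026.
\bibitem[Knoblauch et~al.(2020)]{khd} J.~Knoblauch, H.~Husain, and T.~Diethe. Optimal continual learning has perfect memory and is NP-hard. \emph{ICML}, 2020.
\bibitem[Li et~al.(2024)]{clcal} L.~Li, E.~Piccoli, A.~Cossu, D.~Bacciu, and V.~Lomonaco. Calibration of continual learning models. \emph{CVPR Workshops}, 2024.
\bibitem[Li et~al.(2020)]{lww} Y.~Li, R.~Wang, and D.~Woodruff. Tight bounds for the subspace sketch problem with applications. \emph{SODA}, 2020.
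\bibitem[Liberty et~al.(2016)]{lmtu} E.~Liberty, M.~Mitzenmacher, J.~Thaler, and J.~Ullman. Space lower bounds for itemset frequency sketches. \emph{PODS}, 2016.
\bibitem[Sherstov(2011)]{sherstov} A.~Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing}, 2011.
\bibitem[\v{S}palek(2008)]{spalek} R.~\v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.
\bibitem[Thulasidasan et~al.(2019)]{mixup} S.~Thulasidasan, G.~Chennupati, J.~Bilmes, T.~Bhattacharya, and S.~Michalak. On mixup training: Improved calibration and predictive uncertainty for deep neural networks. \emph{NeurIPS}, 2019.
\bibitem[Wolfe and Kyrillidis(2022)]{cssl} C.~Wolfe and A.~Kyrillidis. Cold start streaming learning for deep networks. arXiv:2211.04624, 2022.
\bibitem[Zadrozny and Elkan(2001)]{ze} B.~Zadrozny and C.~Elkan. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. \emph{ICML}, 2001.
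\end{thebibliography}

\appendix

\section{Technical Results}

\head{Notation.}
Let $\mu$ be the uniform distribution on $\{\pm1\}^{2q}$. The \emph{level} of $z$ is the integer $\lev(z)=\frac12\sum_iz_i$, and $wz$ is the coordinatewise product. We write $\chi_S(z)=\prod_{i\in S}z_i$ and $\hat\psi(S)=\E_\mu[\psi\chi_S]$.

A \emph{body} is a pair $b=(z,\tau)\in\{\pm1\}^{2q}\times\{\pm1\}^D$. There are $N=As$ objects. Object $j$ has a fixed \emph{address} $a_j\in[A]$, and each address is used $s$ times. It also has a uniform body $b_j=(z_j,\tau_j)$ and a uniform coin $\sigma_j\in\{0,1\}$. All bodies and coins are independent.

\begin{lemma}\label{L:trace}
Let $m$ be a random variable with mutual information $I(m;b_{1:N},\sigma_{1:N})\le10^{-6}N$. Let $a\in[A]$, $w\in\{\pm1\}^{2q}$, and a body $b'=(z',\tau')$ be uniform, independent of each other and of $(m,b_{1:N},\sigma_{1:N})$. Suppose that $\psi:\{\pm1\}^{2q}\to\mathbb R$ and $\Lambda\ge1$ satisfy
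\[
\E_\mu|\psi|\le3,\qquad|\psi|\le\Lambda,\qquad\max_S|\hat\psi(S)|\le10^{-6}/N .
\]
For each $(m,a,w)$, let $\rho_{m,a,w}$ be a number and let $u_{m,a,w}$ map address--body pairs to $[-2,2]$. Define
\[
H=\rho_{m,a,w}+\frac1N\sum_{i=1}^N\sigma_i\,u_{m,a,w}(a_i,b_i),\qquad\kappa=\Lambda A\sqrt s .
\]
If $|H|\le3$ and $\E[u_{m,a,w}(a,b')\psi(wz')]\ge0.1$, then
\[
\E|H|\ \ge\ \frac1{200\,\kappa\sqrt{2\log(1200\kappa)}} .
\]
\end{lemma}

\begin{lemma}\label{L:weights}
Let $L=99$, let $r\ge1$ be an integer, and let $\mathcal K=\{\pm1\}\cup\{jL: j\text{ odd},\ |j|\le2r-1\}$. There are weights $(\lambda_k)_{k\in\mathcal K}$ such that $\sum_k\lambda_kf(k)=0$ for every polynomial $f$ of degree at most $2r$, and
\[
\lambda_{\pm1}=\pm1,\qquad|\lambda_{jL}|\le\frac{3}{2j^2L}\,e^{-(j^2-1)/(4r)},\qquad\sum_{k\ne\pm1}|\lambda_k|\le0.04 .
\]
\end{lemma}

\begin{lemma}\label{L:witness}
Let $\pi$ be a distribution on the integers and let $h\ge1$ be an integer. For $k\in\mathcal K$, define $\nu_k$ by drawing $t\sim\pi$ and then a uniform point of level $t+h(k+1)$. Assume that all these levels lie in $[-q,q]$ and that $2r\le q$. Let $\psi(z)=\sum_k\lambda_k\nu_k(z)/\mu(z)$. Then $\E_\mu\psi=0$ and $\E_\mu|\psi|\le3$. If $|\psi|\le\Lambda$, then also
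\[
\max_S|\hat\psi(S)|\le\sqrt{3\Lambda}\,(r/q)^r .
\]
\end{lemma}

\begin{lemma}\label{L:binom}
For integers $|t|\le q/2$, we have $\frac1{2\sqrt q}e^{-2t^2/q}\le\mu(\lev=t)\le\frac1{\sqrt q}$.
\end{lemma}

\section{Proofs}\label{A:proofs}

\subsection{Proof of Theorem~\ref{T:main}}

Let $c_2\le1$ be a small positive absolute constant, and set
\[
r=\lceil\log(1/\eps)\rceil,\qquad q=8L^2r,\qquad D=\lceil32q^2\log(2/\eta)\rceil,\qquad T=\frac{c_2}{\eps\log(1/\eps)} .
\]
We use two choices of $(A,s)$, each with $A\sqrt s\le T$ and hence $N\le\eps^{-2}$.
\begin{itemize}
\item Choice I is $A=\lfloor T\rfloor$ and $s=1$. It has $N\ge T/2$.
\item Choice II, used when $\eta T\ge2$, is $A=\lceil1/\eta\rceil$ and $s=\lfloor(T/A)^2\rfloor$. It has $N\ge\eta T^2/4$.
\end{itemize}
It suffices to prove $M>10^{-6}N$ for each choice, since $\eta T^2<2T$ when Choice II is unavailable. Suppose that $M\le10^{-6}N$.

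\head{The Stream.}
Fix $v_0,\dots,v_A\in\{\pm1\}^{2q}$ with pairwise inner products at most $q$. Random vectors have this property with positive probability, because $(A+1)^2e^{-q/4}<1$. An input with address $a'\in\{0,\dots,A\}$ and body $(z,\tau)$ is the unit vector
\[
x=\frac1{\sqrt5}\Big(\frac z{\sqrt{2q}},\ \frac{v_{a'}}{\sqrt{2q}},\ \frac\tau{\sqrt D},\ 1,\ \xi\Big),
\]
padded with zeros to dimension $d$. Here $\xi$ is a fresh uniform point on the unit circle. Its only purpose is to make all examples distinct almost surely.

Let the \emph{dummy} object have address $0$ and the all-ones body. The distribution $\mathcal O$ picks $j\in[N]$ uniformly and returns an input of object $j$ if $\sigma_j=1$, and an input of the dummy otherwise. Draw $a\in[A]$ and $w\in\{\pm1\}^{2q}$ uniformly. The stream has three segments of length $n/3$, each i.i.d.:
\begin{enumerate}
\item inputs from $\mathcal O$, labeled $-1$;
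\item inputs with address $a$ and a uniform body subject to $\lev(wz)=-1$, labeled $-1$;
\item inputs with address $a$ and a uniform body subject to $\lev(wz)=+1$, labeled $+1$.
\end{enumerate}

\head{The Margin.}
In Choice I, let $\tau^*=\tau_j$ for the unique $j$ with $a_j=a$. In Choice II, let $\tau^*=0$. The score
\[
F(x)=\frac{\lev(wz)}q+8\Big(\frac{\langle v_a,v_{a'}\rangle}{2q}-1\Big)-\frac{2\langle\tau^*,\tau\rangle}D
\]
is linear in $x$, with weight norm at most $\sqrt{5(1+64+4+64)}<26$. Every input with $a'\ne a$ has $F\le1-4+2=-1$.

In Choice II, segments 2 and 3 have $yF=1/q$, and the old objects at address $a$ have test mass at most $1/A\le\eta$. In Choice I, the old object at address $a$ has $F\le1-2=-1$. Segments 2 and 3 then have $yF\ge1/(2q)$ except with probability $2e^{-D/(32q^2)}\le\eta$, by Hoeffding's inequality. Thus every outcome of the bodies, the coins, $a$, and $w$ defines a class-incremental $(52q,\eta)$-stream. For large $c_1$, the learner's guarantees apply to all of them, and hence to their average.

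\head{The Gap.}
Let $m$ consist of the seed and the state after segment 1. Then $I(m;b_{1:N},\sigma_{1:N})\le M$, and $(a,w)$ is independent of $(m,b_{1:N},\sigma_{1:N})$. Given these variables, the law of the final predictor depends only on $(m,a,w)$. Define
\[
U_{m,a,w}(a',b)=\E\big[\hat c(x)-\one\{\hat y(x)=-1\}\big]\in[-\tfrac12,1],
\]
where $x$ has address $a'$ and body $b$. The expectation is over segments 2 and 3, $\xi$, and the prediction randomness. Let $u_{m,a,w}$ be $U_{m,a,w}$ minus its value at the dummy, and let
\[
H=3\,\E[\Delta\mid m,a,w,b_{1:N},\sigma_{1:N}] .
\]
Then $H$ has the form required by Lemma~\ref{L:trace}, with $\rho_{m,a,w}$ collecting the dummy's value and the contributions of segments 2 and 3. Moreover, $|H|\le3$, and Jensen's inequality gives $\E|H|\le3\eps$.

\head{The Test Function.}
Apply Lemma~\ref{L:witness} with $h=1$ and $\pi$ concentrated at $-1$, so that $\nu_k$ is uniform on level $k$. All these levels have $|k|\le2rL\le q/2$. On levels $\pm1$, Lemma~\ref{L:binom} gives $|\psi|\le2\sqrt q\,e^{2/q}\le3\sqrt q$. On level $jL$, Lemmas~\ref{L:weights} and~\ref{L:binom} give
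\[
|\psi|\le\frac3{2L}e^{-(j^2-1)/(4r)}\cdot2\sqrt q\,e^{j^2/(4r)}\le\sqrt q .
\]
We may therefore take $\Lambda=3\sqrt q$. For small $\eps$, we have $\max_S|\hat\psi(S)|\le3q^{1/4}(8L^2)^{-r}\le10^{-6}/N$.

Let $e_-$ and $e_+$ be the expected errors on the distributions of segments 2 and 3. The accuracy guarantee gives $e_-+e_+\le0.3$. Since $\hat c\in[\frac12,1]$,
\[
\one\{\hat y=1\}-\tfrac12\ \le\ \hat c-\one\{\hat y=-1\}\ \le\ \one\{\hat y=1\}.
\]
Hence the mean of $U$ is at least $\frac12-e_+$ on segment 3 and at most $e_-$ on segment 2. Using $\E_\mu\psi=0$ and $|U|\le1$, we obtain
\begin{equation}\label{E:corr}
\E[u_{m,a,w}(a,b')\psi(wz')]=\sum_k\lambda_k\,\E_{wz\sim\nu_k}\big[U_{m,a,w}(a,(z,\tau))\big]\ge\tfrac12-0.3-0.04\ge0.1 ,
\end{equation}
where the expectations also average over $m,a,w$ and a uniform $\tau$.

Lemma~\ref{L:trace} now applies with $\kappa\le3\sqrt q\,T$. Since $\kappa\sqrt{2\log(1200\kappa)}=O(c_2/\eps)$, it gives $\E|H|>3\eps$ when $c_2$ is small enough. This is a contradiction.

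For the last statement, replace $\Delta$ by $\E_{\mathcal D}[p(x)-\one\{y=1\}]$ and let $U$ be the corresponding average of $p(x)$. Because $1-t\le-\log t$, the cross-entropy guarantee gives $\E|p(x)-\one\{y=1\}|\le\frac14$. The mean of $U$ on segment 3 therefore exceeds its mean on segment 2 by at least $1-\frac34$. The correlation in \eqref{E:corr} is again at least $0.1$, and the rest of the proof is unchanged.\qed

\subsection{Proof of Theorem~\ref{T:cid}}

Constants here may depend on $\eta$ and $\delta$. Use the preceding embedding with $A=D=1$ and $s=N=\lfloor c_2/(\eps^2\log(1/\eps))\rfloor$. Set
\[
\beta=\min\{\eta/2,\,0.01\},\qquad r=\lceil3/\delta\rceil,\qquad q=\lceil\eps^{-\delta}\rceil,\qquad h=\big\lceil2\sqrt{q\log(2/\beta)}\big\rceil .
\]
Hoeffding's inequality gives $\mu(|\lev|>h/2)\le\beta$. Let $\pi$ be the law of $\lev$ under $\mu$, conditioned on $|\lev|\le h/2$, and apply Lemma~\ref{L:witness}. Then $\nu_{-1}$ is within total variation distance $\beta$ of $\mu$, and $\nu_1$ is supported on levels at least $3h/2$.

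All levels used by the $\nu_k$ have magnitude $O(\sqrt q)$. By Lemma~\ref{L:binom}, each has mass $\Omega(q^{-1/2})$ under $\mu$ and $O(q^{-1/2})$ under every $\nu_k$. Thus $\Lambda=O(1)$, and $\max_S|\hat\psi(S)|=O(\eps^3)\le10^{-6}/N$.

The first $2n/3$ examples are labeled $-1$. They are drawn i.i.d.\ from the equal mixture of $\mathcal O$ and the inputs with address $1$ and a uniform body. The last $n/3$ examples are labeled $+1$ and have address $1$, uniform $\tau$, and $wz\sim\nu_1$. This stream is class i.i.d., and its negative class does not depend on $w$.

Take $\tau^*=0$ and use the score $F-h/q$, whose weight norm is below $28$. It has margin at least $h/(2q)\ge q^{-1/2}$, except on negative inputs with address $1$ and $\lev(wz)>h/2$. With probability at least $1-e^{-2\beta^2N}\ge1-\eps$, at most $2\beta N$ objects are of this kind. On that event we have a $(28\sqrt q,\eta)$-stream, and $28\sqrt q\le\eps^{-\delta}$ for small $\eps$. Averaging over all instances gives $\E[\err]\le0.1+\eps$ and $\E|\Delta|\le2\eps$.

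Let $m$ be the seed and the state after the negative class. Define $U$, $u$, and $H$ as before, now averaging over the positive examples. The test distribution is again an equal mixture of three components, so $H$ has the required form and $\E|H|\le6\eps$. Replacing $\mu$ by $\nu_{-1}$ changes the mean of $U$ by at most $\frac32\beta$. The correlation in \eqref{E:corr} is therefore at least
\[
\tfrac12-3(0.1+\eps)-0.015-0.04\ \ge\ 0.1 .
\]
If $M\le10^{-6}N$, Lemma~\ref{L:trace} applies with $\kappa=O(\sqrt N)$. It gives $\E|H|>6\eps$ for small $c_2$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{T:upper}}

Examples taken at $C$ independent uniform times can be coupled with an i.i.d.\ sample from $\mathcal D$ so that the two agree unless a time repeats. If $n\ge C^2/\eps$, a repeat has probability at most $\eps/2$. We may thus analyze i.i.d.\ samples and add $\eps/2$ to the error and the ECE.

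Let $\alpha\le10^{-3}$ and $\ell=\lceil128R^2\log(1/\alpha)\rceil$. If $y\langle\theta,x\rangle\ge1$, the independent signs $y\phi_i(\theta)\phi_i(x)$ have mean $\frac2\pi\arcsin(y\langle\theta,x\rangle/\|\theta\|_2)\ge\frac2{\pi R}$, by the random hyperplane identity \citep{charikar}. Since $\frac2\pi-\frac12>\frac18$, Hoeffding's inequality gives
\begin{equation}\label{E:sketch}
\Pr_{\phi,\ (x,y)\sim\mathcal D}\Big[\frac{y\langle\phi(\theta),\phi(x)\rangle}\ell<\frac1{2R}\Big]\le\eta+\alpha .
\end{equation}
Let $e$ be the test error of the classifier fitted in Section~\ref{S:alg}. By Bernstein's inequality and a union bound, empirical risk minimization over $2^\ell$ classifiers has expected error at most twice the optimum plus $O(\ell/C_1)$. Hence $C_1=O(\ell/\alpha)$ gives $\E e\le2\eta+3\alpha$. Taking $\alpha=10^{-3}$ proves (a).

Let $\hat e$ be the held-out error. The classifier is negated with probability $\Pr[\hat e>\frac12]\le2\E e$, so its final expected error is at most $3\E e\le0.015$. Its confidence is constant. Whether or not it is negated,
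\[
\E[\ECE]=\E|\hat e-e|\le\sqrt{(2\eta+3\alpha)/C_2}.
\]
For (b), take $\alpha=10^{-3}$, fit on the first $C_1$ examples, and count mistakes on the next $C_2=\lceil\eps^{-2}\rceil$ without storing them. For (c), take $\alpha=\eps$ and $C_2=\lceil4(2\eta+3\eps)/\eps^2\rceil$. The memory used is $O(\ell(C_1+C_2))$, as claimed.

For (d), take $\alpha=10^{-3}$. Jackson's theorem states that a $G$-Lipschitz function on $[-1,1]$ has a degree-$k$ polynomial approximation with uniform error $O(G/k)$. Approximate $\max\{-1,\min\{1,2Rt\}\}$ within $0.01$, take the odd part, and divide by $1.01$. This gives an odd polynomial $P:[-1,1]\to[-1,1]$ of degree $k=O(R)$ with $P(t)\ge0.98$ for $t\ge1/(2R)$.

For each $v\in\{\pm1\}^\ell$, consider the classifier that predicts $+1$ with probability $\frac12+\frac12P(\langle v,\phi(x)\rangle/\ell)$. By \eqref{E:sketch}, the choice $v=\phi(\theta)$ has expected error at most $\eta+\alpha+0.01$. Over $C=O(\ell/\eps^2)$ sampled times, maintain the sums of $y\chi_S(\phi(x))$ for all $|S|\le k$. These occupy $R^{O(R)}\log(1/\eps)$ bits and determine the empirical accuracy of every $v$.

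Output the best $v$, with its empirical accuracy as the confidence. This value is at least $\frac12$ because $P$ is odd. The expected maximum deviation between empirical and true accuracy is $O(\sqrt{\ell/C})$, which is at most $\eps/2$ for a suitable $C$. Both requirements follow.\qed

\subsection{Proof of Lemma~\ref{L:trace}}

We expose the bodies in decreasing order and the coins in increasing order. The first ordering controls the interaction of object $j$ with later objects. The second cancels its interaction with earlier ones.

Write $o_i=(a_i,b_i)$, and define
\[
K_j(o,z)=\E_w\big[u_{m,a_j,w}(o)\,\psi(wz)\big],\qquad g_j=\one\Big\{\sum_{i>j}|K_j(o_i,z_j)|\le0.005\Big\}.
\]
We have $|K_j|\le6$. For fixed $m$ and $o$, the function $K_j(o,\cdot)$ is the convolution of $\psi$ with a function bounded by $2$. Parseval's identity therefore gives
\begin{equation}\label{E:off}
\E_{z'}|K_j(o,z')|\le2\max_S|\hat\psi(S)|\le2\cdot10^{-6}/N .
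\end{equation}

\head{The Bodies.}
Let $d_j$ be the total variation distance between the laws of $(m,b_{>j},b_j)$ and $(m,b_{>j},b')$. Pinsker's inequality and the independence of the bodies give $d_j^2\le\frac12I(b_j;m\mid b_{>j})$. By the chain rule and Cauchy--Schwarz, $\frac1N\sum_jd_j\le10^{-3}$.

If $b_j$ is replaced by $b'$, the average over $j$ of $\E K_j(o_j,z_j)$ becomes the correlation assumed in the lemma, because the addresses are balanced. Under the same replacement, \eqref{E:off} and Markov's inequality bound $\Pr[g_j=0]$ by $0.0004$. Undoing the replacement gives
\begin{equation}\label{E:bodies}
\frac1N\sum_j\E K_j(o_j,z_j)\ge0.1-12\cdot10^{-3}=0.088,\qquad\frac1N\sum_j\Pr[g_j=0]\le0.0014 .
\end{equation}

\head{The Coins.}
Let $\mathcal F_j$ be generated by $m$, all the bodies, and $\sigma_1,\dots,\sigma_j$. Put
\[
p_j=\E[\sigma_j\mid\mathcal F_{j-1}],\qquad X_j=\sigma_j-p_j,\qquad V_j=p_j(1-p_j).
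\]
Since $\frac14-V_j=(p_j-\frac12)^2$, Pinsker's inequality and the chain rule give
\begin{equation}\label{E:coins}
\frac1N\sum_j\E\big[\tfrac14-V_j\big]\le\frac{I(\sigma_{1:N};m\mid b_{1:N})}{2N}\le10^{-6}.
\end{equation}

\head{The Correlation.}
Define
\[
Z=A\sum_{j:\,a_j=a}g_jX_j\,\psi(wz_j).
\]
The variables $g_j$ and $K_j(o_i,z_j)$ are $\mathcal F_0$-measurable, and $(a,w)$ is independent of $\mathcal F_N$. Averaging first over $(a,w)$, we obtain
\begin{align*}
\E[HZ]&\overset{(i)}=\frac1N\sum_j\E\Big[g_jX_j\sum_{i\ge j}\sigma_iK_j(o_i,z_j)\Big]\\
&\overset{(ii)}\ge\frac1N\sum_j\E\big[g_jV_jK_j(o_j,z_j)\big]-0.005\\
&\overset{(iii)}\ge\frac{0.088}4-6\Big(10^{-6}+\frac{0.0014}4\Big)-0.005\ \ge\ 0.01 .
\end{align*}
In $(i)$, the terms involving $\rho$ or $\sigma_i$ with $i<j$ vanish because $\E[X_j\mid\mathcal F_{j-1}]=0$. Step $(ii)$ uses $\E[X_j\sigma_j\mid\mathcal F_{j-1}]=V_j$ and the definition of $g_j$. Step $(iii)$ uses \eqref{E:bodies}, \eqref{E:coins}, $|K_j|\le6$, and $0\le\frac14-g_jV_j\le(\frac14-V_j)+\frac14(1-g_j)$.

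Given $\mathcal F_0$, $a$, and $w$, the variable $Z$ is a sum of $s$ martingale differences, each bounded by $A\Lambda$. Azuma's inequality gives $\Pr[|Z|>t\kappa]\le2e^{-t^2/2}$. For $t\ge1$, it follows that
\[
0.01\le\E[HZ]\le t\kappa\,\E|H|+3\,\E(|Z|-t\kappa)_+\le t\kappa\,\E|H|+6\kappa e^{-t^2/2}.
\]
Taking $t=\sqrt{2\log(1200\kappa)}$ makes the last term equal to $0.005$ and proves the lemma.\qed

\subsection{Proof of Lemma~\ref{L:weights}}

Let
\[
P(v)=\prod_{i=1}^r\Big(1-\frac{v^2}{(2i-1)^2}\Big),\qquad Q(k)=(k^2-1)P(k/L),\qquad\lambda_k=\frac{2P(1/L)}{Q'(k)} .
\]
The $2r+2$ roots of $Q$ are simple and form $\mathcal K$. Up to a fixed nonzero factor, $\sum_kf(k)/Q'(k)$ is the coefficient of degree $2r+1$ in the Lagrange interpolant of $f$ on $\mathcal K$. It therefore vanishes when $\deg f\le2r$. Direct differentiation gives $\lambda_{\pm1}=\pm1$.

Next,
\[
|P'(1)|=2\prod_{i=2}^r\big(1-(2i-1)^{-2}\big)\ge2(2-\pi^2/8)\ge\tfrac32 .
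\]
The roots of $P$ are equally spaced, so $|P'(2i+1)|$ is proportional to $(r+i)!\,(r-1-i)!$ for $0\le i<r$. For $|j|=2i+1$, this gives
\[
\frac{|P'(j)|}{|P'(1)|}=\prod_{t=1}^i\frac{r+t}{r-t}\ge e^{i(i+1)/r}=e^{(j^2-1)/(4r)} .
\]
Now $Q'(jL)=(j^2L^2-1)P'(j)/L$, while $0<P(1/L)\le1$ and $j^2L^2-1\ge\frac89j^2L^2$. The bound on $|\lambda_{jL}|$ follows. Summing over odd $j$ of both signs gives at most $\frac3{2L}\cdot\frac{\pi^2}4<0.04$.\qed

\subsection{Proof of Lemma~\ref{L:witness}}

We have $\E_\mu|\psi|\le\sum_k|\lambda_k|\le3$ and $\hat\psi(S)=\sum_k\lambda_k\E_{\nu_k}\chi_S$. The average of $\chi_S$ over a level is a polynomial of degree at most $|S|$ in that level. Indeed, at level $t$, any $i$ specified coordinates all equal $+1$ with probability $\binom{q+t}i/\binom{2q}i$. Applying Lemma~\ref{L:weights} for each fixed $t$ in the support of $\pi$ gives $\hat\psi(S)=0$ whenever $|S|\le2r$. In particular, $\E_\mu\psi=0$.

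Every shift $h(k+1)$ is even. Hence, for fixed $t$, the full parity $\chi_{[2q]}$ has the same value for all $k$. Writing $\chi_S=\chi_{[2q]}\chi_{S^c}$ shows that $\hat\psi(S)=0$ also when $|S|\ge2q-2r$.

Since $\psi$ is symmetric, every remaining coefficient is shared by at least $\binom{2q}{2r}\ge(q/r)^{2r}$ sets. Parseval's identity and $\E_\mu\psi^2\le3\Lambda$ complete the proof.\qed

\subsection{Proof of Lemma~\ref{L:binom}}

The mass $\mu(\lev=t)=4^{-q}\binom{2q}{q+t}$ is largest at $t=0$. There, the standard central binomial estimates place it between $1/(2\sqrt q)$ and $1/\sqrt q$. For $0\le t\le q/2$,
\[
\frac{\mu(\lev=0)}{\mu(\lev=t)}=\prod_{i=1}^t\Big(1+\frac{2i-1}{q-i+1}\Big)\le\exp\Big(\frac2q\sum_{i=1}^t(2i-1)\Big)=e^{2t^2/q}.
\]
Negative $t$ follows by symmetry.\qed

\end{document}
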